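\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}

\title{Synchronized Traveling Salesmen at Delay Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the synchronized traveling salesman problem, $k$ agents must each tour all $n$ nodes of a graph within a common time horizon $T$, without meeting in a node or on an edge. The strength $\alpha=\max\{n/k,T/n\}$ of such an agency should be as small as possible. Pap and Varny\'u proved that every 3-edge-connected 3-regular graph has an agency with $T/k=4$ and $\alpha=2$.

For the same graphs we obtain $T/k=3$ and $\alpha\le 65/36+O(1/n)$: at least $5n/9-3$ agents finish within $65n/36+1$ time units. We also show that the lower bound $\alpha\ge 2$ for trees, which was conjectured to be improvable, is attained by some tree for every even $n\ge4$.
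\end{abstract}

\section{Introduction}

This paper asks how many salesmen can tour a 3-regular network together, and how soon they can finish, if they must never crash into each other.

The problem is due to Pap and Varny\'u \cite{PV}. They proved that a 3-edge-connected 3-regular graph admits $k=n/2$ agents with time horizon $T=2n$. Their tour runs around the cycles of a 2-factor of Boyd, Iwata and Takazawa \cite{BIT}, it traverses the connecting edges in both directions, and the agents follow it at intervals of four time units. We know of no later improvement of this theorem. Related models include pebble motion with rotations (Yu, Rus \cite{YR}), where each agent has a single destination, and span capacities (Gra\v{s}i\v{c} et al.\ \cite{span}), where time is not limited.

Our main result, Theorem \ref{main}, shortens the interval from four to three. For $n>42$ it gives both more agents and a smaller time horizon than \cite{PV}, and the bound on the strength drops from 2 to $65/36+O(1/n)$, where $65/36<1.81$. The tour follows a system of one-way streets, and it leaves them only to step into a neighboring node and straight back.

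The one-way streets come from flow theory. Adjusting a $\mathbb Z_3$-flow so that two chosen edges of a cycle stay nonzero is the idea behind Seymour's 6-flow theorem \cite{Sey}. Jaeger, Linial, Payan and Tarsi \cite{JLPT} developed it for flows with a prescribed boundary in a 3-connected cubic graph minus a node. We remove paths in the manner of a nonseparating ear decomposition (Cheriyan, Maheshwari \cite{CM}), and we use the classical 3-flow of a bipartite cubic graph (Tutte \cite{Tut}). The new parts are an induction that gives a support with few branch nodes and with parking places in the right positions, and the timetable built on this support.

Before turning to 3-regular graphs, we settle a conjecture of \cite{PV} on trees by a short example.

\section{Problem Setting}

We use the notions of \cite{PV}. Let $G=(V,E)$ be a simple graph with $n$ nodes. A {\bf tour} with {\bf time horizon} $T$ is a sequence $w(0),\dots,w(T)=w(0)$ that contains every node, and in which consecutive terms are adjacent or equal. A step between equal terms is called {\bf parking}. Time is read modulo $T$.

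\begin{defn}
A {\bf feasible agency} consists of tours $a_1,\dots,a_k$ with a common time horizon $T$, such that no two of them occupy the same node at the same time, or traverse the same edge in opposite directions in the same step. Its {\bf strength} is $\alpha=\max\{n/k,\,T/n\}$.
\end{defn}

As in \cite{PV}, all our agents follow one tour at equal intervals.

\begin{claim}\label{shift}
Let $w$ be a tour with time horizon $T=hk$. Suppose that the times at which $w$ occupies any given node are distinct modulo $h$, and that $w$ never traverses an edge in opposite directions at times congruent modulo $h$. Then the tours $a_i(t)=w(t-hi)$, $i=1,\dots,k$, form a feasible agency.
\end{claim}

\noindent{\bf Proof of Claim \ref{shift}. }
At any moment, two agents are at positions of $w$ that are different modulo $T$ and congruent modulo $h$. The two assumptions therefore exclude the two kinds of crash.

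\section{Trees}

Pap and Varny\'u proved $T/k\ge4$, and hence $\alpha\ge2$, for trees with at least three nodes. They conjectured that the latter bound can be improved (after Corollary 1 in the arXiv version of \cite{PV}). It cannot.

\begin{thm}\label{tree}
For every even $n\ge4$ there is a tree on $n$ nodes that has a feasible agency with $T=2n$, $k=n/2$ and $\alpha=2$.
\end{thm}

\noindent{\bf Proof of Theorem \ref{tree}. }
Let $n=2\ell+2$. Take a path $v_0,v_1,\dots,v_{\ell+1}$ and attach a leaf $z_i$ to $v_i$ for $1\le i\le\ell$. At times $1,\dots,4\ell+4$ let the tour occupy
$$v_0,v_0,\quad v_1,z_1,v_1,\quad\dots,\quad v_\ell,z_\ell,v_\ell,\quad v_{\ell+1},v_{\ell+1},\quad v_\ell,v_{\ell-1},\dots,v_1 .$$
For $1\le i\le \ell$, node $v_i$ is occupied at times $3i$, $3i+2$ and $4\ell+5-i$, which are $-i$, $2-i$ and $1-i$ modulo 4. Each leaf is occupied at one time or at two consecutive times. For $0\le i\le\ell$, the two traversals of $v_iv_{i+1}$ start at times $3i+2$ and $4\ell+4-i$, which differ by 2 modulo 4. The two traversals of $v_iz_i$ are consecutive. So Claim \ref{shift} applies with $h=4$. This proves Theorem \ref{tree}.

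\section{2-edge-connected subcubic graphs}

This section contains the induction that produces the one-way streets. Here $K$ is a 2-edge-connected loopless graph with at least two nodes and all degrees at most 3. Parallel edges are allowed. We write $c(K)$ for the cycle rank. A {\bf thread} is a path whose ends have degree 3 and whose inner nodes have degree 2. A {\bf lobe} is a 2-edge-connected induced subgraph, with at least two nodes, that is left by exactly two edges. These edges start from two distinct nodes of the lobe, its {\bf gates}.

Let $\varphi$ assign values in $\mathbb Z_3$ to the oriented edges, where reversing an edge changes the sign. Its {\bf boundary} at a node is the sum of the values leaving that node. Its {\bf support} is the subgraph formed by the nonzero edges, each oriented so that its value is 1. The nodes of the support are {\bf covered}.

\begin{defn}
A {\bf configuration} consists of a graph $K$ as above, a set of degree-2 nodes called {\bf terminals}, and values $b(v)\in\mathbb Z_3$ on the terminals with sum 0. Every lobe must contain a terminal. At most one terminal, the {\bf dummy}, has value 0; the others are {\bf proper}. One proper terminal $s$ is distinguished. The degree-2 nodes that are not terminals are {\bf passive}.
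\end{defn}

We write $b(X)$ for the total value of the terminals in $X$, and $p(K)$ for the number of passive nodes. An edge with a passive end has weight 8, 3 or 1 according as its other end is passive, of degree 3, or a terminal. All other edges have weight 0. Let $\Psi(K)$ be the total weight.

\begin{defn}
A {\bf solution} of a configuration is a function $\varphi$ with boundary $b$ on the terminals and 0 elsewhere, together with anchors and pairs as follows.
\begin{itemize}
\item[(a)] Every terminal is covered, and every component of the support contains a proper terminal.
\item[(b)] Every uncovered node of degree 3 is assigned a covered neighbor, its {\bf anchor}. The node $s$ has degree 1 in the support and is not an anchor.
\item[(c)] Call a node a {\bf stop} if it has degree 2 in the support and is neither a terminal nor an anchor. There is an ordered list of $U\ge0$ pairs of stops such that every cycle of the (undirected) support meets some pair. Moreover, the cycle contains both stops of the earliest pair that it meets, and it passes one of them along the orientation and the other against it.
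\item[(d)] If there are $u$ uncovered nodes and they span $e$ edges, then
\begin{align}
3U+u&\le c(K)-1+p(K),\label{one}\\
2u+6e&\le 6\,(c(K)-1)+\Psi(K).\label{two}
\end{align}
\end{itemize}
\end{defn}

Inequality \eqref{one} will keep the time horizon small, and \eqref{two} will leave room for many agents.

\begin{thm}\label{sol}
Every configuration has a solution.
\end{thm}

\begin{claim}\label{lobe}
If $K$ is not a cycle, then some lobe avoids $s$. If $A$ is a minimal such lobe, and $P$ is a thread in $A$ that has an inner node, then the graph $K^-$ obtained by deleting the inner nodes of $P$ is 2-edge-connected.
\end{claim}

\noindent{\bf Proof of Claim \ref{lobe}. }
Let $X$ be a node set that is left by exactly two edges and contains a node of degree 3. Then $K[X]$ is connected, and by counting degrees it has a cycle. Each of its bridges separates the two leaving edges, so its 2-edge-connected components are arranged in a path. Hence $X$ contains a lobe. Taking for $X$ the complement of the interior of the thread through $s$ gives the first assertion.

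The graph $K^-$ is connected, because $P$ lies on a cycle. A bridge $f$ of $K^-$ would separate the ends of $P$. It would thus lie on every cycle through $P$, and so in $A$. The nodes outside $A$, together with the gates, lie on one side of $f$. The other side is left by two edges of $K$ and contains an end of $P$, so it contains a lobe smaller than $A$. This contradiction proves Claim \ref{lobe}.

\begin{claim}\label{glue}
Let $A$ be a lobe avoiding $s$ such that either
\begin{itemize}
\item[(I)] $A$ contains the dummy and $b(A)=0$, or
\item[(II)] $A$ contains exactly one terminal $z$, and $z$ is proper.
\end{itemize}
Contracting $A$ to a terminal $q$ of value $b(A)$ gives a configuration $K/A$. Suppose that $K/A$ has a solution, and that so does every configuration on the graph $A$. Then the solution of $K/A$ extends to a solution of $K$, with at least 1 more slack in \eqref{one} and at least 6 more slack in \eqref{two}. No node outside $A$ becomes a new anchor. In case (II), $z$ has degree 1 in the support and is not an anchor.
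\end{claim}

\noindent{\bf Proof of Claim \ref{glue}. }
A lobe of $K/A$ that avoids $q$ is a lobe of $K$, so $K/A$ is a configuration. Its solution fixes the values on the two edges leaving $A$. Make the gates additional terminals of $A$, with the values needed for their boundary in $K$ to be 0. The values in $A$ then sum to 0. A lobe of $A$ that avoids the gates is a lobe of $K$, so it contains a terminal.

In case (I), $q$ is a covered dummy, so both gates are proper, and we distinguish either of them. In case (II) at least one gate is proper, and we distinguish $z$. Solve this configuration on $A$ and combine the two functions. Where $q$ was an anchor, use the corresponding gate. List the pairs of $K/A$ before those of $A$.

The gates are covered, and neither they nor $q$ occur in a pair. So (b) and the assertions about anchors and $z$ hold, and the listed nodes remain stops. A cycle of the support either lies in $A$ or gives a cycle of $K/A$, so (c) holds.

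For (a), suppose that a component $C$ of the support contains no proper terminal of $K$. It must meet $A$, so it contains a component of the support within $A$. That component has total boundary 0 and contains a proper terminal of $A$. Hence it contains both gates, and they have opposite values. Then we are in case (I), and $C$ contains all other nodes of the component of $q$ in $K/A$. One of these is a proper terminal, a contradiction.

Finally, $c,p,U,u,e$ are additive over $K/A$ and $A$, and $\Psi(K)\ge\Psi(K/A)+\Psi(A)$. Adding the inequalities of the two solutions gives the extra slack. This proves Claim \ref{glue}.

\medskip

\noindent{\bf Proof of Theorem \ref{sol}. }
We use induction on the number of nodes.

Let $P$ be a thread that contains a proper terminal, or let $P=K$ if $K$ is a cycle. The proper terminals cut $P$ into {\bf segments}. Along $P$, a function with the required boundary is constant on each segment, and it is determined up to one additive constant. So the segments fall into three classes, possibly empty, according to their values. Consecutive segments are in different classes, and we may choose any one class to be zero. Whatever the choice, the proper terminals of $P$ are covered, and each nonzero segment ends in one of them.

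We will always choose the zero class so that it avoids the dummy, and so that a zero segment containing passive nodes has both ends covered. Then:
\begin{itemize}
\item[$(*)$] A zero segment with $j\ge1$ passive nodes adds $j$ to the left side of \eqref{one}, and $2j+6(j-1)$ to the left side of \eqref{two}. It adds $j$ to $p(K)$, and at least $8(j-1)+2$ to $\Psi(K)$. So it pays for itself in both inequalities.
\end{itemize}

If $K$ is a cycle, then the class of one of the two segments at $s$ avoids the dummy. Make this class zero. No anchors or pairs are needed, and (d) follows from $(*)$.

Otherwise take $A$ from Claim \ref{lobe}. If some thread in $A$ contains a terminal but not the dummy, let $P$ be such a thread. If not, all terminals of $A$ lie on one thread $P$, which contains the dummy. If in the latter situation $b(P)=0$, we are done by Claim \ref{glue}(I) and induction. So we may assume that $P$ contains a proper terminal, and that $b(P)\ne0$ if $P$ contains the dummy.

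Let $z,z'$ be the ends of $P$. The two end segments are in the same class if and only if $b(P)=0$. After choosing the zero class, we give $z$ and $z'$ the values in $K^-$ that make their boundary in $K$ equal to 0. Except in Case 4, both become terminals. A lobe of $K^-$ that avoids $z$ and $z'$ is a lobe of $K$, so it contains an old terminal. We solve $K^-$ by induction, keeping $s$, and add the values on $P$.

Call the end $z$ {\bf blocked} if its segment contains a passive node, or if some lobe of $K^-$ contains $z$ but neither $z'$ nor an old terminal. Otherwise $z$ is {\bf free}. The same words apply to $z'$.

\medskip

\emph{Case 1: $b(P)=0$.} Make the class of the second segment zero. Both $z$ and $z'$ become proper terminals.

\medskip

\emph{Case 2: $b(P)\ne0$ and $P$ contains the dummy.} The class of one end segment avoids the dummy. Make it zero. That end becomes the dummy of $K^-$, and the other end becomes a proper terminal.

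\medskip

\emph{Case 3: $b(P)\ne0$, $P$ has no dummy, and both ends are blocked.} Make the class of neither end segment zero, so that $z,z'$ become proper terminals.

For each end that is blocked by a lobe, we apply Claim \ref{glue}(II) to that lobe when solving $K^-$. If there are two such lobes, they are disjoint, so they can be treated one after the other. Indeed, suppose they meet. Neither contains the other, so each, being 2-edge-connected, contains both edges that leave the other. Then no edge leaves their union, although $s$ lies outside it.

Now each end supplies a stop: the end itself if it is blocked by a lobe, and a passive node of its segment otherwise. Put this pair at the front of the list. A cycle of the support through either stop contains all of $P$. Along $P$ the two end segments have different nonzero values, so they are oppositely oriented, as (c) requires.

\medskip

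\emph{Case 4: $b(P)\ne0$, $P$ has no dummy, and some end is free.} Let $z$ be a free end. If both ends are free, choose $z$ to have no more edges to passive nodes than $z'$. The segment at $z$ is a single edge $zw$, where $w$ is a proper terminal. Make its class zero. In $K^-$, let $z$ be \emph{passive} and let $z'$ be a proper terminal. Since $z$ is free, every lobe of $K^-$ contains a terminal. If $z'$ is blocked by a lobe, apply Claim \ref{glue}(II) to that lobe when solving $K^-$. If $z$ ends up uncovered, let $w$ be its anchor.

\medskip

In every case, each new proper terminal is joined to an old one by a nonzero segment, which gives (a). The only possible new anchor is the terminal $w\ne s$, so (b) holds and stops remain stops. Outside Case 3, $P$ has a zero edge and the support has no new cycle, so (c) holds.

It remains to check (d). The uncovered inner nodes of $P$ are paid for by $(*)$. Since $c(K)=c(K^-)+1$, we gain 1 in \eqref{one} and 6 in \eqref{two}. Turning a node of degree 3 into a terminal does not increase any weight. This settles Cases 1 and 2.

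In Case 3 the new pair costs 3 in \eqref{one}. One unit comes from $c(K)$. Each end gives another, either through the slack of Claim \ref{glue} or through its covered passive node.

In Case 4 the new passive node costs 1 in \eqref{one}, which comes from $c(K)$. Suppose that $z$ has $j\le2$ edges to passive nodes. Making $z$ passive raises the weight by at most $5j+3(2-j)=6+2j$, of which 6 comes from $c(K)$. The other end pays the remaining $2j\le4$:
\begin{itemize}
\item if $z'$ is free, then at least $j$ edges at $z'$ drop from weight 3 to weight 1;
\item if the segment at $z'$ has a passive node, then this nonzero segment has weight at least 4, which was not used in $(*)$;
\item if $z'$ is blocked by a lobe, then Claim \ref{glue} gives slack 6.
\end{itemize}
This proves Theorem \ref{sol}.

\section{3-edge-connected 3-regular graphs}

\begin{thm}\label{main}
Every 3-edge-connected 3-regular graph $G$ on $n$ nodes has a feasible agency with
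$$T=3k\qquad\text{and}\qquad \frac53\,n-7\le T\le\frac{65}{36}\,n+1 .$$
In particular $n/k\le 9/5+O(1/n)$ and $\alpha\le 65/36+O(1/n)$.
\end{thm}

Suppose that a graph is a subdivision of a bipartite cubic multigraph. We call its subdivided edges {\bf links}, and the two sides of the bipartition {\bf sources} and {\bf sinks}. A graph that is a cycle is regarded as one link, all of whose nodes are inner nodes.

\begin{claim}\label{skel}
The graph $G$ has a connected subgraph $H$ that is either a cycle (then put $m=0$) or a subdivision of a bipartite cubic multigraph with $2m$ nodes, with the following properties.
\begin{itemize}
\item[(i)] Each of the $u$ nodes outside $H$ has its own neighbor of degree 2 in $H$, its anchor. The nodes of $H$ that are not anchors are called {\bf plain}.
\item[(ii)] There are distinct links $L_0,L_1,L_1',\dots,L_m,L_m'$, where $L_0$ has at least two plain inner nodes and the others have at least one. Every cycle of $H$ contains one of these links. Call the least subscript that occurs the {\bf index} of the cycle. Each of $0,\dots,m$ is the index of some cycle. A cycle of index $i\ge1$ traverses one of $L_i,L_i'$ from source to sink, and the other from sink to source.
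\item[(iii)] $3m+u\le n/2-2$ and $3m+3u\le (4n-10)/3$.
\end{itemize}
\end{claim}

\noindent{\bf Proof of Claim \ref{skel}. }
Delete a node $r$, and make its neighbors terminals with values $1,-1,0$, the first being $s$. The graph $K=G-r$ is 2-edge-connected, since one side of any cut contains at most one neighbor of $r$. Every lobe contains a terminal, since $G$ is 3-edge-connected. We have $c(K)=n/2-1$ and $p(K)=\Psi(K)=0$.

Take a solution from Theorem \ref{sol}. Extend it to the edges at $r$ so that the boundary is 0 everywhere, and let $H$ be the support. By (a), $H$ is connected. It has no bridge, being the support of a flow. A node of degree 2 in $H$ has one entering and one leaving edge. At a node of degree 3, either all edges leave or all edges enter. So $H$ has the stated form. Since $G$ is 3-regular, (i) follows from (b).

Let $L_0$ be the link through the plain nodes $r$ and $s$. Discard each pair that is not the earliest pair met by some cycle of $H-r$. Now delete the remaining pairs of stops from $H-r$ in order. By (c), each deletion lowers the cycle rank by exactly 1, and a forest is left. Since $H-r$ has cycle rank $m$, there are $m$ pairs, and $m\le U$. Let $L_i,L_i'$ be the links through the stops of pair $i$. A cycle whose earliest pair is $i$ contains these links, traverses them in opposite directions, and avoids $r$ and all earlier stops. So the listed links are distinct, and (ii) follows.

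The first inequality in (iii) is \eqref{one}. There are $3u-2e$ edges from the outside nodes to $H$, and they end in distinct degree-2 nodes of $H$. So $3u-2e\le n-u-2m$. Together with $2u+6e\le3n-12$ from \eqref{two}, this gives $3m+7u\le3n-6$. One third of this inequality plus two thirds of the first one is the second inequality in (iii). This proves Claim \ref{skel}.

\medskip

We now build a tour from $H$. If $m\ge1$, K\H{o}nig's edge-coloring theorem splits the links into three perfect matchings of the bipartite cubic multigraph. Choose one of them, $N$. Its $m$ links are {\bf double}: we direct them from sink to source and take two copies of each. The other links are {\bf single}, and we direct them from source to sink. The resulting digraph is connected and Eulerian. Fix an Euler tour. It alternates between single and double links, and it makes two {\bf passes} through each double link. If $m=0$, then $N=\emptyset$, the link $L_0$ is single, and we go around it once.

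To this closed walk we add visits to the outside nodes, and parking. The amount of parking is given by an integer {\bf delay} $d(L)$ for each link, with $0\le d(L)\le\operatorname{cap}(L)$.

\medskip

\emph{Single links.} At an anchor, the tour steps to the outside node and straight back. If $L$ has $j$ plain inner nodes, put $\operatorname{cap}(L)=2j$. The tour parks for $d(L)$ steps in total at these nodes, at most two steps at each.

\medskip

\emph{Double links.} Here the two ends count as nodes of the link. For each double link we choose a pass that is to {\bf lead} at the first node. This means that it arrives there at some time $\tau$, and the other pass, the follower, arrives at time $\tau+1$ modulo 3. At each node we apply one of three rules, the last one exactly at the anchors. The table gives times modulo 3.
\begin{center}\small
\begin{tabular}{l|c|c|c}
rule & leader occupies & follower occupies & they arrive next at\\ \hline
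both move on & $\tau$ & $\tau+1$ & $\tau+1,\ \tau+2$\\
follower parks once & $\tau$ & $\tau+1,\ \tau+2$ & $\tau+1,\ \tau$\\
leader steps out and back & $\tau,\ \tau+2$ & $\tau+1$ & $\tau,\ \tau+2$
\end{tabular}
\end{center}
So at the next node there is again a leader, which arrives at time $\tau+1$, $\tau$ or $\tau+2$, respectively. The last two rules exchange the roles. If $L$ has $j\ge2$ plain nodes, put $\operatorname{cap}(L)=\lfloor j/2\rfloor$, and use the second rule at $2d(L)$ of them. Compared with $d(L)=0$, the roles on leaving $L$ are unchanged, and each pass leaves later by $-2d(L)\equiv d(L)\pmod3$.

\medskip

Let a unit of delay {\bf cost} 1 on a single link and 2 on a double link. The time horizon of the tour is
$$T=T_0+\operatorname{cost}(d),\qquad\text{where}\quad T_0=|E(H)|+|E(N)|+2u .$$

We still have to make the passes arrive as intended. For a double link $L$ from $v$ to $v'$, let $\pi(v)\in\mathbb Z_3$ be the intended arrival time of the leader at $v$, and let $\pi(v')=\pi(v)+d(L)$. Each pass leaves $L$ at time $\pi(v')$ plus a constant. Hence the intended times fit together exactly when
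$$\pi(v')-\pi(v)\equiv\kappa(L)+d(L)\pmod 3$$
for every link $L$, directed from $v$ to $v'$. Here the constants $\kappa(L)$ depend on the Euler tour and on the leaders, but not on $d$. Such a $\pi$ exists if and only if the signed sum of $\kappa+d$ is 0 modulo 3 around every cycle of $H$. In that case we call $d$ {\bf balanced}. For $m=0$, balanced simply means $3\mid T$.

\begin{claim}\label{bal}
If $d$ is balanced, then $3\mid T$ and there is a feasible agency with time horizon $T$ and $T/3$ agents.
\end{claim}

\noindent{\bf Proof of Claim \ref{bal}. }
If $m\ge1$, start one pass at its intended time. Then every later pass arrives at its intended time modulo 3, so $3\mid T$. An inner node of a single link is occupied at up to three consecutive times, or at times $t$ and $t+2$. For the nodes of double links, see the table. An outside node is occupied once. The edges of $H$ are used in one direction only, and an edge to an outside node is used in two consecutive steps. So Claim \ref{shift} applies with $h=3$. This proves Claim \ref{bal}.

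\medskip

To balance $d$, we start from some base delays and add {\bf increments} on the listed links. An increment lies in $\{0,1\}$ on a double link other than $L_0$, and in $\{0,1,2\}$ otherwise. By (ii), this respects the capacities when the base delays are 0.

We treat the indices in the order $m,m-1,\dots,0$. Two cycles of index $i$, oriented to agree on $L_i$, differ by an integer combination of cycles of larger index. So once the latter have signed sum 0, the cycles of index $i$ impose just one congruence, and later increments do not affect them. For $i=0$ the congruence can always be solved, at cost at most 2 if $L_0$ is single and at most 4 if it is double. For $i\ge1$, let $x,y$ be the increments on the two links of the pair. By (ii), the congruence has the following form for some $\mu$. We list a {\bf cheap} solution $(x,y)$ for each of $\mu=0,1,2$.
\begin{center}
\begin{tabular}{l|c|c|c}
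links & congruence & cheap solutions & their costs\\ \hline
single, single & $x-y\equiv\mu$ & $(0,0),(1,0),(0,1)$ & $0,1,1$\\
single, double & $x+y\equiv\mu$ & $(0,0),(1,0),(2,0)$ & $0,1,2$\\
double, double & $x-y\equiv\mu$ & $(0,0),(1,0),(0,1)$ & $0,2,2$
\end{tabular}
\end{center}

\begin{claim}\label{short}
The matching $N$ and the leaders can be chosen so that base delays 0 and cheap solutions give $T\le\frac{65}{36}n+\frac79$.
\end{claim}

\noindent{\bf Proof of Claim \ref{short}. }
Fix $N$ and the Euler tour. Suppose that $a$ double links contain an anchor, and fix their leaders arbitrarily. There are $2^{m-a}$ choices for the other leaders, and each choice produces a list of $m$ cheap solutions.

These lists are all different. Indeed, the list determines $d(L_0)$, because $3\mid T$, and so it determines $d$. On a double link without anchors, the duration of a pass modulo 3 does not depend on whether it leads. So $d$ determines the duration modulo 3 of every traversal of a link. It therefore determines the difference between the two arrival times at each double link, and this tells which pass leads.

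Let $\gamma$ be the least total cost of one of these lists, and let $\delta$ be the number of double links among $L_1,L_1',\dots,L_m,L_m'$. In the three rows of the table, the sum of $4^{\rm cost}$ over the cheap solutions is 9, 21 and 33. For a pair with $j$ double links this is at most $9\,(7/3)^j$. Summing $4^{\rm cost}$ over all possible lists gives
$$2^{m-a}\,4^{\gamma}\le 9^m(7/3)^{\delta},\qquad\text{so}\qquad \gamma\le m\log_4\frac92+\delta\log_4\frac73+\frac a2 .$$

Now average over the three choices of $N$, all of them empty if $m=0$. The average of $\delta$ is $2m/3$. The averages of $a$, of $|E(N)|$ and of the cost on $L_0$ are at most $u/3$, $|E(H)|/3$ and $8/3$, respectively. Since $(9/2)^3(7/3)^2=3969/8<4^{9/2}$, the average of $\gamma$ is at most $3m/2+u/6$. Also $|E(H)|=n-u+m$. So for some $N$,
\begin{align*}
T&\le\frac43(n-u+m)+2u+\frac32m+\frac u6+\frac83
 =\frac43n+\frac{17}{6}m+\frac56u+\frac83\\
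 &\le\frac43n+\frac{17}{18}(3m+u)+\frac83\le\frac{65}{36}n+\frac79 ,
\end{align*}
where the last step uses (iii). This proves Claim \ref{short}.

\medskip

\noindent{\bf Proof of Theorem \ref{main}. }
Fix the choices of Claim \ref{short}, and let $\gamma_i\le2$ be the cost of pair $i$ there. Since $k=T/3$, this tour may be too short to carry enough agents. We lengthen it in small steps.

For two single links, the congruence has a solution of cost exactly 2 for each of $\mu=0,1,2$, namely $(1,1)$, $(0,2)$ and $(2,0)$. For a single and a double link, $\mu=1$ and $\mu=2$ have the solutions $(0,1)$ and $(2,0)$ of cost 2, while $\mu=0$ has the solutions $(0,0)$ and $(2,1)$ of costs 0 and 4. For two double links, $\mu\ne0$ has a solution of cost 2, while $\mu=0$ has the solutions $(0,0)$ and $(1,1)$ of costs 0 and 4. The {\bf even rule} takes cost 2 where this is offered, and takes the costs 0 and 4 alternately otherwise. On $j$ pairs it costs $2j$ or $2j-2$, whatever values of $\mu$ arise.

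We define a sequence of plans. For $j=0,\dots,m$, plan $j$ keeps the cheap solutions of the pairs $m,\dots,j+1$, and uses the even rule for the pairs $j,\dots,1$. Its {\bf nominal length} is
$$S=T_0+\sum_{i>j}\gamma_i+2j .$$
The later plans use the even rule throughout. They raise the base delays one unit at a time, until each link has its capacity minus its largest allowed increment (which is 0 for an unlisted link). Their nominal length $S$ is $T_0+2m$ plus the cost of the base delays. After the increment on $L_0$ is chosen, each plan gives a balanced $d$ with $S-2\le T\le S+4$. From one plan to the next, $S$ grows by at most 2.

We estimate $S$ for the last plan. With $d=\operatorname{cap}$, every plain node accounts for 3 time units, except that one node on each double link may account for only 2. An anchor and its outside node together account for at least 3. So
$$T_0+\operatorname{cost}(\operatorname{cap})\ge 3(n-2u)-m+3u=3n-3u-m .$$
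The largest increments cost 4 on each pair and at most 4 on $L_0$. By (iii), the last plan therefore has
$$S\ge 3n-3u-m-4m-4+2m=3n-(3m+3u)-4\ge\frac53n-\frac23 .$$

Take the first plan with $S\ge5n/3-5$. It has $T\ge5n/3-7$. If it is plan 0, then $T\le65n/36+1$ by Claim \ref{short}. Otherwise $S<5n/3-3$, and so $T<5n/3+1$. By Claim \ref{bal} we obtain a feasible agency with $k=T/3$. This proves Theorem \ref{main}.

\section{Open problems}

We do not claim that the constants of Theorem \ref{main} are best possible. Luko\v{t}ka and Maz\'ak \cite{LM} constructed 3-connected 3-regular graphs in which every tour has length at least $(9/8-o(1))n$. So the best asymptotic bound on the strength lies between $9/8$ and $65/36$. Since $\alpha^2\ge T/k$, an agency with $T/k=3$ cannot have strength below $\sqrt3$.

\begin{problem}
Does every 3-edge-connected 3-regular graph have a feasible agency with $\alpha\le\sqrt3+o(1)$? Does it have one with $T/k<3$?
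\end{problem}

\begin{thebibliography}{9}

\bibitem{BIT} S. Boyd, S. Iwata, K. Takazawa, \emph{Finding 2-factors closer to TSP tours in cubic graphs}, SIAM J. Discrete Math. 27 (2013), 918--939.

\bibitem{CM} J. Cheriyan, S. N. Maheshwari, \emph{Finding nonseparating induced cycles and independent spanning trees in 3-connected graphs}, J. Algorithms 9 (1988), 507--537.

\bibitem{span} M. Gra\v{s}i\v{c}, C. Mouron, A. \v{S}uba\v{s}i\'c, A. Taranenko, T. Vojkovi\'c, \emph{Span capacities of graphs}, arXiv:2605.16852.

\bibitem{JLPT} F. Jaeger, N. Linial, C. Payan, M. Tarsi, \emph{Group connectivity of graphs -- a nonhomogeneous analogue of nowhere-zero flow properties}, J. Combin. Theory Ser. B 56 (1992), 165--182.

\bibitem{LM} R. Luko\v{t}ka, J. Maz\'ak, \emph{Simple cubic graphs with no short traveling salesman tour}, arXiv:1712.10167.

\bibitem{PV} Gy. Pap, J. Varny\'u, \emph{Synchronized traveling salesman problem}, J. Graph Algorithms Appl. 25 (2021), 437--459; arXiv:2012.00311.

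\bibitem{Sey} P. D. Seymour, \emph{Nowhere-zero 6-flows}, J. Combin. Theory Ser. B 30 (1981), 130--135.

\bibitem{Tut} W. T. Tutte, \emph{On the imbedding of linear graphs in surfaces}, Proc. London Math. Soc. (2) 51 (1949), 474--483.

\bibitem{YR} J. Yu, D. Rus, \emph{Pebble motion on graphs with rotations: efficient feasibility tests and planning algorithms}, arXiv:1205.5263.

\end{thebibliography}

\end{document}
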